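\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\renewcommand{\thecondition}{\Alph{condition}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\hY}{\widehat{Y}}

\title{A short convergence proof for the sequential construction\\
of Gaussian processes under constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite-dimensional Gaussian process models can enforce inequality constraints on a whole input domain, at a cost that grows with the number of knots. The MaxMod algorithm of Bachoc, L\'opez-Lopera and Roustant selects the knots and the active variables greedily. Its authors proved that it activates every variable, that its knots become dense, and that its modes converge uniformly to the constrained interpolant of minimal norm in a reproducing kernel Hilbert space. We give a short, self-contained proof of this theorem with no additional hypothesis. All the discrete problems and their limit are posed in one Hilbert space, where they differ only by an interpolation operator. A single argument then covers dense and non-dense knots. Neither the theory of multiaffine extensions nor any earlier convergence theorem for the mode is needed.
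\end{abstract}

\section{Introduction}

Gaussian process (GP) models of expensive functions often have to respect known properties, such as bounds or monotonicity. Replacing the GP by its piecewise multilinear interpolant on a grid of knots turns these properties into finitely many linear inequalities \cite{LBDR,MB}. A natural predictor is then the maximum a posteriori function, or mode.

Since the size of a grid is exponential in the dimension, Bachoc, L\'opez-Lopera and Roustant \cite{BLR} build it one step at a time. Their MaxMod algorithm adds the knot or the variable that changes the mode most, with a reward for exploration. Their main theorem \cite[Theorem~3]{BLR} states that this greedy rule loses nothing in the limit: the modes converge to the optimal constrained interpolant in the reproducing kernel Hilbert space (RKHS) of the GP.\footnote{Numbered statements of \cite{BLR} refer to its arXiv version.}

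The difficulty is to show that the modes converge before the knots are known to be dense. In \cite{BLR}, this is done by moving the problem to the closure $F$ of the knots. A multiaffine extension from $F$ to the cube is constructed and studied (Propositions~1 and~2 and Corollary~1 there), and the hypotheses are transferred to an RKHS on $F$. The proof of Bay, Grammont and Maatouk for dense knots \cite{BGM17} is then adapted, using a projection lemma based on Gaussian vectors and a case analysis of subsequences (Lemmas~6 and~7 there). Finally, the theorem of \cite{BGM17} is invoked to identify the limit. Later work treats an additive version of the algorithm \cite{LBR} and error bounds for noisy data \cite{GBL}, the latter again through the multiaffine extension. We know of no other proof of the convergence of MaxMod.

In this paper, we stay on the cube and in its RKHS $\cH$. The interpolation operators $\pi_m$ of nested grids always have a limit $\pi_\infty$, and testing on monomials reduces this fact to dimension one. The $m$th mode is $\pi_m h_m$, where $h_m$ has minimal norm among the $h\in\cH$ such that $\pi_m h$ satisfies the constraints. This problem also makes sense for $m=\infty$. To pass to the limit, we only need to correct the $n$ interpolation equations, and this is done by inverting an $n\times n$ matrix that tends to the identity. Dense knots are the special case where $\pi_\infty$ is the identity.

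Several ingredients come from earlier work. Lifting the mode to $\cH$ and using weak compactness is the method of \cite{BGM16}, where the proof is written for dense knots containing the data points. The interior point hypothesis is that of \cite{BGM16,BGM17}, and our two-sided passage to the limit follows the classical pattern of Mosco \cite{Mosco}. From \cite{BLR} we keep the idea of matching a spline at the corners of the limit cells, and the final argument on rewards. Proving convergence for arbitrary refinements before identifying the limit is also standard for adaptive finite elements \cite{MSV}. Our contribution is the shorter route, which removes the constructions listed above and the reliance on \cite{BGM17}.

Sections~\ref{sec:model} and~\ref{sec:maxmod} recall the model and the algorithm. Section~\ref{sec:results} states the results, and Section~\ref{sec:conclusion} sums up. The complete proofs are in the appendix.

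\section{Finite-dimensional constrained Gaussian processes}\label{sec:model}

\subsection{Subdivisions and basis functions}

Let $\cJ\subseteq\{1,\dots,D\}$ be a non-empty set of active variables. A subdivision on $\cJ$ is a family $S=(S_j)_{j\in\cJ}$ of finite subsets of $[0,1]$ containing $0$ and $1$. We identify it with the grid $\prod_j S_j$. (The auxiliary knots $-1$ and $2$ of \cite{BLR} play no role and are omitted.) The hat function of a knot of $S_j$ equals $1$ at this knot and $0$ at the others, and is affine between consecutive knots. Let $E_S$ be the span of the tensor products of hat functions. For $f:[0,1]^\cJ\to\R$, let $\pi_S f$ be the element of $E_S$ that equals $f$ on the grid.

We regard a function of the variables in $\cJ$ also as a function of any larger set of variables. The pair $(\cJ',S')$ \emph{refines} $(\cJ,S)$ if $\cJ\subseteq\cJ'$ and $S_j\subseteq S'_j$ for $j\in\cJ$. In this case $E_S\subseteq E_{S'}$.

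\subsection{Interpolation and inequality constraints}

The data are $n$ points of $[0,1]^D$ and a vector of observations $y\in\R^n$. Let $X_\cJ$ be the list of these points, reduced to their coordinates in $\cJ$. We write $f(W)$ for the vector of values of $f$ on a finite list $W$, and set $\cI_\cJ=\{f: f(X_\cJ)=y\}$.

The inequality constraints are given by a set $\cC_D$ of continuous functions on $[0,1]^D$. We let $\cC_\cJ$ be the set of functions on $[0,1]^\cJ$ that belong to $\cC_D$ as functions of $D$ variables. The following condition is assumed throughout, and passes to each $\cC_\cJ$.

\begin{condition}[closed convex constraints]\label{c:closed}
$\cC_D$ is convex and contains its uniform limits.
\end{condition}

\subsection{The mode and the RKHS}

Let $k_D$ be a continuous covariance function on $[0,1]^D$, and let $k_\cJ$ be obtained by setting the inactive variables to $0$. As in \cite{BLR}, the covariance matrix $k_\cJ(S,S)$ of every grid is assumed invertible. When $E_S\cap\cC_\cJ\cap\cI_\cJ$ is non-empty, the mode is the unique minimizer
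\begin{equation}\label{eq:mode}
\hY_{\cJ,S}=\operatorname*{argmin}_{f\in E_S\cap\,\cC_\cJ\cap\,\cI_\cJ} f(S)^\top k_\cJ(S,S)^{-1}f(S).
\end{equation}

Let $\cH_\cJ$ be the RKHS of $k_\cJ$, with norm $\|\cdot\|$. The uniform norm is $\|\cdot\|_\infty$. We drop the index $\cJ$ when it is fixed, and write $D$ for the index $\{1,\dots,D\}$. Two standard facts will be used.
\begin{itemize}
\item[(R1)] For a finite set $W\subseteq[0,1]^\cJ$ and $\alpha\in\R^W$, there are functions $h\in\cH$ with $h(W)=\alpha$, and the minimum of $\|h\|^2$ among them is $\alpha^\top k(W,W)^{-1}\alpha$.
\item[(R2)] The space $\cH$ embeds continuously in the continuous functions. A bounded sequence $(h_m)$ in $\cH$ has a subsequence converging uniformly to some $h\in\cH$ with $\|h\|\le\limsup\|h_m\|$.
\end{itemize}
For (R1), the matrix $k(W,W)$ is positive definite because $W$ lies in a grid, and one projects orthogonally onto the span of the $k(w,\cdot)$, $w\in W$. For (R2), the bounds $|h(x)|\le\|h\|\,k(x,x)^{1/2}$ and $|h(x)-h(x')|\le\|h\|\,\|k(x,\cdot)-k(x',\cdot)\|$ show that balls of $\cH$ are uniformly bounded and equicontinuous. A weakly convergent subsequence converges pointwise, and hence uniformly.

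\section{The MaxMod algorithm}\label{sec:maxmod}

Fix $\Delta,\Delta'>0$, positive sequences $(a_m)$ and $(b_m)$, and an initial pair $(\cJ_0,S^{(0)})$. Let $\hY_m$ be the mode for the current pair $(\cJ_m,S^{(m)})$, and let $d(t,S_j)$ be the distance from $t$ to $S_j$. Two kinds of moves are admissible at step $m$, each with a reward $R_m$:
\begin{itemize}
\item for $j\in\cJ_m$, insert in $S_j^{(m)}$ a knot $t\in[0,1]$ with $d(t,S^{(m)}_j)\ge b_m$, with reward $\Delta\, d(t,S_j^{(m)})$;
\item for $j\notin\cJ_m$, activate the variable $j$ with the knots $\{0,1\}$, with reward $\Delta'$.
\end{itemize}
If a move $\sigma$ adds $N_\sigma\ge1$ basis functions and leads to the mode $\hY_\sigma$, its criterion is
\[
I_m(\sigma)=\frac1{N_\sigma}\int_{[0,1]^D}\big(\hY_\sigma(x)-\hY_m(x)\big)^2\,dx .
\]
MaxMod obtains $(\cJ_{m+1},S^{(m+1)})$ by applying any admissible move $\sigma_m$ such that
\begin{equation}\label{eq:rule}
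I_m(\sigma_m)+R_m(\sigma_m)+a_m\ \ge\ I_m(\sigma)+R_m(\sigma)
\qquad\text{for every admissible }\sigma .
\end{equation}
The definition in \cite{BLR} requires $2b_m(c+m)<1$, where $c>0$ depends on $S^{(0)}$. We only retain the consequence $b_m\to0$.

\section{Convergence results}\label{sec:results}

\subsection{Convergence of the mode for arbitrary nested knots}\label{sec:nested}

Here $\cJ$ is fixed, and $(S^{(m)})_{m\ge m_0}$ is any sequence of subdivisions on $\cJ$, each refining the previous one. We write $\pi_m=\pi_{S^{(m)}}$ and $\hY_m=\hY_{\cJ,S^{(m)}}$. The knots are \emph{dense} if $d(t,S_j^{(m)})\to0$ for all $j\in\cJ$ and $t\in[0,1]$.

\subsubsection{The limit of the interpolation operators}

For $j\in\cJ$ and $t\in[0,1]$, let $t^-_{m,j}$ be the largest knot of $S_j^{(m)}$ in $[0,t]$, and $t^+_{m,j}$ the smallest one in $[t,1]$. These sequences are monotone in $m$, so they have limits $t^-_{\infty,j}\le t\le t^+_{\infty,j}$. For $m_0\le m\le\infty$, let $\nu_{m,j,t}$ be the unique probability measure on $\{t^-_{m,j},t^+_{m,j}\}$ with mean $t$. For finite $m$, its masses are the values of the hat functions at $t$. Therefore
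\begin{equation}\label{eq:pi}
\pi_mf(x)=\int f\;d\Big(\bigotimes_{j\in\cJ}\nu_{m,j,x_j}\Big).
\end{equation}
We define $\pi_\infty$ by the same formula. For all $m\le\infty$, the operator $\pi_m$ is linear and $\|\pi_mf\|_\infty\le\|f\|_\infty$. If the knots are dense, then $t^\pm_{\infty,j}=t$, so $\pi_\infty$ is the identity.

\begin{lemma}\label{lem:limit}
For every continuous $f$ on $[0,1]^\cJ$, we have $\pi_mf\to\pi_\infty f$ uniformly. In particular, $\pi_\infty f$ is continuous.
\end{lemma}

This is the counterpart of \cite[Lemma~7]{BLR}. A related quantitative estimate in dimension one is \cite[Proposition~4.1]{GBL}.

\subsubsection{Technical conditions}

The remaining conditions concern a pair $(\cJ,S)$.

\begin{condition}[stability by interpolation]\label{c:stable}
$\pi_{S'}(\cC)\subseteq\cC$ for every subdivision $S'$ on $\cJ$.
\end{condition}

\begin{condition}[enough knots]\label{c:span}
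$\{f(X):f\in E_S\}=\R^n$.
\end{condition}

\begin{condition}[interior points]\label{c:interior}
There is $f_0\in E_S\cap\cC\cap\cI$ such that, for every finite set $W\subseteq[0,1]^\cJ$, some $g$ in the interior of $\cH\cap\cC$ (for the norm of $\cH$) equals $f_0$ on $W$.
\end{condition}

Conditions~\ref{c:closed}, \ref{c:stable} and~\ref{c:span} are Conditions~1, 5 and~3 of \cite{BLR}. Conditions~2 and~4 there involve a chosen subset of $\cC$, thought of as the strictly constrained functions. The former asks that this subset meet $E_S\cap\cI$. The latter asks that each of its elements can be matched, on any finite set, by an interior point of $\cH\cap\cC$. Together they give Condition~\ref{c:interior}.

\subsubsection{Convergence of the mode}

For $m_0\le m\le\infty$, set
\[
K_m=\{h\in\cH:\ \pi_mh\in\cC\cap\cI\}.
\]

\begin{theorem}\label{thm:nested}
Assume Conditions~\ref{c:closed} to~\ref{c:interior} for $(\cJ,S^{(m_0)})$. Then $K_\infty$ has a unique element $h_\infty$ of minimal norm, and $\hY_m\to\pi_\infty h_\infty$ uniformly on $[0,1]^\cJ$.
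\end{theorem}

For dense knots, $K_\infty=\cH\cap\cC\cap\cI$ and the limit is the optimal constrained interpolant. In general, the limit can be written in the form given in \cite[Theorem~2]{BLR}. We record this for comparison only, as it is not used for MaxMod.

Let $F_j$ be the closure of $\bigcup_mS_j^{(m)}$, let $F=\prod_jF_j$, and let $\cH_F$ be the RKHS of $k$ restricted to $F\times F$. The multiaffine extension $P_Ff$ of a continuous function $f$ on $F$ is given by \eqref{eq:pi}, with $F_j$ in place of $S_j^{(m)}$.

\begin{corollary}\label{cor:F}
In Theorem~\ref{thm:nested}, the limit is $P_FY_F$, where $Y_F$ is the element of minimal $\cH_F$-norm in $\{f\in\cH_F:P_Ff\in\cC\cap\cI\}$.
\end{corollary}

\subsection{Convergence of the MaxMod algorithm}

\begin{theorem}[Bachoc, L\'opez-Lopera and Roustant]\label{thm:main}
Assume that $a_m\to0$, that $b_m\to0$, and that Conditions~\ref{c:closed} to~\ref{c:interior} hold for every pair refining $(\cJ_0,S^{(0)})$. Then, in every run of MaxMod, $\cJ_m=\{1,\dots,D\}$ for all large $m$, the knots are dense in each of the $D$ variables, and $\hY_m$ converges uniformly on $[0,1]^D$ to
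\[
Y_{\mathrm{opt}}=\operatorname*{argmin}_{h\in\cH_D\cap\,\cC_D\cap\,\cI_D}\|h\|_{\cH_D}.
\]
\end{theorem}

This contains \cite[Theorem~3]{BLR}, which assumes Conditions~1 and 7 to~11 of that paper. Indeed, Conditions~1 and~10 there give Conditions~\ref{c:closed} and~\ref{c:stable}. Conditions~7 and~9 are the versions of Conditions~2 and~4 for all refinements, so they give Condition~\ref{c:interior}. Condition~8 is Condition~\ref{c:span} for the initial pair, and it passes to refinements because $E_{S^{(0)}}\subseteq E_S$. Condition~11, on multiaffine extensions, need not be assumed.

\section{Conclusion}\label{sec:conclusion}

The convergence of MaxMod rests on two properties of interpolation on nested grids. The operators $\pi_m$ always converge, and their limit uses only finitely many values of a function at each data point. With these, the modes converge by a minimal norm argument in a fixed Hilbert space, and the rewards then force the knots to fill the cube. Like the original proof, the argument gives no rate of convergence.

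\appendix
\section{Proofs}

\begin{proof}[{\bf Proof of Lemma~\ref{lem:limit}}]
The operators $\pi_m$, $m\le\infty$, are linear contractions. By the Weierstrass theorem, it is thus enough to treat monomials, for which \eqref{eq:pi} is a product of one-dimensional factors. So we may assume that there is one variable, whose index we drop, and that $f$ is Lipschitz.

Fix $t$. If $t^-_\infty<t^+_\infty$, the two points carrying $\nu_{m,t}$ and their masses converge to those of $\nu_{\infty,t}$. Otherwise, both points tend to $t$. In either case $\pi_mf(t)\to\pi_\infty f(t)$. The slopes of $\pi_mf$ are difference quotients of $f$, so the functions $\pi_mf$ share a Lipschitz constant. Hence the convergence is uniform.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:nested}}]
The modes exist, since $f_0$ is feasible in \eqref{eq:mode} for all $m$. For finite $m$, let $h_m\in\cH$ have minimal norm among the functions equal to $\hY_m$ on the grid $S^{(m)}$. If $h\in K_m$, then $\pi_mh$ is feasible in \eqref{eq:mode} and equals $h$ on the grid. So (R1) gives
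\begin{equation}\label{eq:lift}
\hY_m=\pi_mh_m,\qquad \|h_m\|\le\|h\|\quad\text{for all }h\in K_m .
\end{equation}
Next, we have
\begin{equation}\label{eq:three}
\pi_m\pi_\infty=\pi_m,\qquad \pi_\infty(\cC)\subseteq\cC,\qquad
\pi_\infty f=f\quad\text{for }f\in E_{S^{(m_0)}} .
\end{equation}
Indeed, these relations hold with $\pi_p$ in place of $\pi_\infty$ for finite $p\ge m$, by nestedness and Condition~\ref{c:stable}. They pass to the limit by Lemma~\ref{lem:limit} and Condition~\ref{c:closed}. In particular, the set $V=\{h\in\cH:\pi_\infty h\in\cC\}$ contains $\cH\cap\cC$. It is closed and convex, by (R2) and Condition~\ref{c:closed}.

\smallskip\noindent
\emph{Step 1: the limit problem.}
For $m\le\infty$, put $A_mf=(\pi_mf)(X)\in\R^n$. By \eqref{eq:pi}, there is a finite set $W$ such that $A_\infty f$ depends only on $f(W)$. With \eqref{eq:three}, this shows that
\[
A_\infty h=f(X)\qquad\text{whenever $h\in\cH$ equals $f\in E_{S^{(m_0)}}$ on $W$.}
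\]
We use this twice. First, by Condition~\ref{c:span} and (R1), $A_\infty$ maps $\cH$ onto $\R^n$, so it has a linear right inverse $B:\R^n\to\cH$. Second, Condition~\ref{c:interior} provides an interior point $g$ of $V$ with $A_\infty g=y$. Thus $K_\infty=\{h\in V:A_\infty h=y\}$ is non-empty, closed and convex, and has a unique element $h_\infty$ of minimal norm.

\smallskip\noindent
\emph{Step 2: $\limsup\|h_m\|\le\|h_\infty\|$.}
Let $0<\varepsilon<1$ and $u=(1-\varepsilon)h_\infty+\varepsilon g$. Then $A_\infty u=y$, and $u$ is interior to $V$ by convexity. By Lemma~\ref{lem:limit}, $A_mu\to y$ and the $n\times n$ matrices $A_mB$ tend to the identity. For large $m$ we may therefore set
\[
u_m=u+B(A_mB)^{-1}(y-A_mu).
\]
Then $A_mu_m=y$, and $u_m\to u$ in $\cH$. So for large $m$ we have $u_m\in V$, and $\pi_mu_m=\pi_m\pi_\infty u_m\in\cC$ by Condition~\ref{c:stable}. Hence $u_m\in K_m$, and \eqref{eq:lift} gives $\limsup\|h_m\|\le\|u\|$. Now let $\varepsilon\to0$.

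\smallskip\noindent
\emph{Step 3: convergence.}
By Step~2 and (R2), every subsequence of $(h_m)$ has a further subsequence converging uniformly to some $h\in\cH$ with $\|h\|\le\|h_\infty\|$. Along it, by \eqref{eq:lift} and Lemma~\ref{lem:limit},
\[
\|\hY_m-\pi_\infty h\|_\infty\le\|h_m-h\|_\infty+\|\pi_mh-\pi_\infty h\|_\infty\longrightarrow0 .
\]
The modes lie in the uniformly closed set $\cC\cap\cI$, so $h\in K_\infty$. Minimality then forces $h=h_\infty$. The limit does not depend on the subsequence, so the whole sequence $(\hY_m)$ converges uniformly to $\pi_\infty h_\infty$.
\end{proof}

\begin{proof}[{\bf Proof of Corollary~\ref{cor:F}}]
If $t\notin F_j$, then $t^\pm_{\infty,j}$ are the nearest points of $F_j$ on each side of $t$. If $t\in F_j$, one of $t^\pm_{\infty,j}$ equals $t$, so $\nu_{\infty,j,t}$ is the Dirac mass at $t$. Hence $\pi_\infty h=P_F(h_{|F})$. By the restriction theorem \cite{Aronszajn}, $\cH_F=\{h_{|F}:h\in\cH\}$ and $\|f\|_{\cH_F}=\min\{\|h\|:h_{|F}=f\}$. The set $K_\infty$ consists of all extensions in $\cH$ of the functions in the convex set of the corollary. So the restriction of $h_\infty$ to $F$ is the unique element of minimal norm of that set.
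\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:main}}]
The sets $\cJ_m$ increase, so they equal a fixed set $\cJ$ from some step $m_0$ on, and all later moves insert knots. By Theorem~\ref{thm:nested}, the modes converge uniformly. Hence
\[
I_m(\sigma_m)\le\|\hY_{m+1}-\hY_m\|_\infty^2\longrightarrow0 .
\]
We also have $R_m(\sigma_m)\to0$. Indeed, for each variable and each $\varepsilon>0$, the knots inserted at distance at least $\varepsilon$ from the earlier ones are $\varepsilon$-separated in $[0,1]$, so there are finitely many of them.

The left-hand side $\eta_m$ of \eqref{eq:rule} therefore tends to $0$. Since $I_m\ge0$, every admissible move has reward at most $\eta_m$. An inactive variable would offer the reward $\Delta'>0$ at every step, so $\cJ=\{1,\dots,D\}$. For $m\ge m_0$, $j\in\cJ$ and $t\in[0,1]$, inserting $t$ in $S_j^{(m)}$ is either not admissible or has reward at most $\eta_m$. Thus
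\[
d(t,S_j^{(m)})\le\max(b_m,\eta_m/\Delta)\longrightarrow0 .
\]
So the knots are dense, $\pi_\infty$ is the identity, and $K_\infty=\cH_D\cap\cC_D\cap\cI_D$. The limit in Theorem~\ref{thm:nested} is then $h_\infty=Y_{\mathrm{opt}}$.
\end{proof}

\end{document}
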